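# How Much Can Core-Stable Territories Overlap? A Dimension Threshold for Group Formation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. introduced a game in which agents in $\mathbb R^d$ form disjoint groups whose utility rises with pooled resources and falls with geographic spread. They asked how far the territories (convex hulls) of the groups can overlap at equilibrium. We study this question for core-stable partitions, measuring overlap by the average number of territories that contain a claimed point. We assume that utility depends monotonically on a group's own resources and spread, and that spread is a monotone, translation-invariant function of the territory. Over all such games with at most $n$ agents of equal resources, the largest possible overlap is

1. $\Theta(\log n)$ on the line and $\Theta(\log^2 n)$ in the plane;
2. $n^{o(1)}$ in three dimensions; and
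3. $\Omega(n^{1/32})$ in every dimension $d\ge4$.

The upper bounds hold for all these utilities at once, including those based on diameter, volume and surface area. They extend to unequal resources with a logarithmic dependence on the inequality. The lower bounds use utilities constructed for the purpose. The three-dimensional bound rests on the Kakeya estimate of Wang and Zahl, and in turn implies that Kakeya sets in $\mathbb R^3$ have Minkowski dimension three.

## I. Introduction

Gangs, clubs and alliances gain strength by recruiting and lose cohesion by spreading out. Wang, Moharrami, Jin, Kempe, Brantingham and Liu [1] model this tension by a group formation game (GFG). Each agent has a location and an amount of resources. All members of a group receive the same utility, which depends on the group's total resources and on the extent of its territory.

The central structural question of [1] is how the territories of different groups can overlap at equilibrium. The answer given there is qualitative. The graph recording which groups have members in which territories is acyclic, and under mild conditions every acyclic graph occurs. This leaves open whether self-interest divides up the map: *can a typical piece of claimed land belong to many territories at once?*

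We measure *overlap* as the total volume of the territories divided by the volume of their union. The acceptance equilibria of [1] allow overlap linear in the number of agents (Example II.1). We therefore consider *core-stable* partitions, in which no set of agents would all gain by founding a new group. They always exist, and the greedy algorithm of [1] produces one.

Let $\Lambda_d(n)$ be the largest overlap of a core-stable partition of at most $n$ agents with equal resources in $\mathbb R^d$, over all monotone, translation-invariant utilities (Assumptions 1 and 2). Our main result, Theorem 3, is the following.

| $d$ | $1$ | $2$ | $3$ | $\ge 4$ |
|---|---|---|---|---|
| $\Lambda_d(n)$ | $\Theta(\log n)$ | $\Theta(\log^2 n)$ | $n^{o(1)}$ | $\Omega(n^{1/32})$ |

Thus, up to dimension three, stability forces territories to be almost disjoint, although no group's utility penalizes overlap. From dimension four on, it does not.

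Three comments clarify the scope of this result. (i) The upper bounds (Section III) need no assumption on the locations, and their constants do not depend on the utility. (ii) The lower bounds for $d=2$ and $d\ge4$ (Section IV) use measures of spread that depend on the shape and orientation of a territory and are tailored to the instance. For diameter, volume and surface area we prove only the lower bound $\Omega(\log n)$. For diameter we also prove the upper bound $O(\log^2 n)$ in every fixed dimension. (iii) The bound for $d=3$ implies the Minkowski form of the Kakeya conjecture in $\mathbb R^3$ (Proposition 6), so any proof of it must be at least that strong.

One application proposed in [1] is to infer power relations from a map of territories. Our bounds give such an inference without knowledge of the utility. If $m$ core-stable groups in the plane have overlap $\lambda$, then one of them has at least $2^{c\lambda/\log(2m)}/(2m)$ times the resources of another, where $c>0$ is an absolute constant. The bounds also yield a division of the land: with $n$ equal agents in the plane, every group can be given exclusive possession of an $\Omega(1/\log^2 n)$ fraction of its territory.

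The games we consider are hedonic games [2], [3] with a common ranking of coalitions. That the greedy procedure finds a core-stable partition in such games goes back to Farrell and Scotchmer [4]; see also [5], [6]. A related spatial model with heterogeneous resources is studied in [7]. We know of no earlier quantitative bound on territorial overlap in the GFG.

Our geometric tools come from the Kakeya problem. The planar bounds adapt Córdoba's $L^2$ argument [8] and the Perron tree as presented by Keich [9]. In three dimensions we use the theorem of Wang and Zahl [10], as stated by Guth, Wang and Zahl [11]. Lemma 2 below is a game-theoretic relative of the maximal density factoring lemma in those papers, and the passage from tubes to other convex sets in Lemma 4 has a counterpart in [10, Sec. 5]. Ruled quadrics are a known source of heavily overlapping tubes in $\mathbb R^4$; see [12]. The new step in Section IV-C is to place agents along such a quadric so that no coalition can profit from the overlap.

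## II. The Game and Its Territories

### A. The model

There is a set $\mathcal N$ of $n$ agents. Agent $i$ has a location $x_i\in\mathbb R^d$ and resources $r_i>0$. Locations may coincide. A nonempty set $G\subseteq\mathcal N$ has resources $R_G=\sum_{i\in G}r_i$ and *territory* $X_G=\operatorname{conv}\{x_i:i\in G\}$. An outcome is a partition of $\mathcal N$ into groups.

**Assumption 1.** Every member of a group $G$ has utility $U_G=f(R_G,D_G)$, where $f$ is strictly increasing in the resources $R_G$ and strictly decreasing in the *coverage* $D_G$.

**Assumption 2.** We have $D_G=D(X_G)$, where $D$ is a real function on convex polytopes such that $D(X)\le D(X')$ whenever $X$ is contained in a translate of $X'$.

Assumption 1 is the hedonic setting of the structural results in [1]. Assumption 2 holds for all three coverage functions proposed there: diameter, volume and surface area. Both assumptions are in force throughout.

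We write $|X|$ for $d$-dimensional volume and take logarithms to base 2. Implicit constants may depend on $d$ and, where they occur, on the parameters $A,\beta,\varepsilon$. They never depend on $f$, $D$ or the agents.

### B. Equilibrium and Stability

A nonempty set $S\subseteq\mathcal N$ *blocks* a partition if $U_S$ exceeds the current utility of every member of $S$. The partition is *core-stable* if no set blocks it.

A partition is a *strong acceptance equilibrium* (SAE) [1] if no subset of a single group can strictly gain by forming a new group, or by joining another group whose utility does not fall as a result.

The *greedy algorithm* (Algorithm 2 of [1]) repeatedly removes from the remaining agents a set of maximum utility, choosing one with the most agents in case of ties. We call any partition that it can output a *greedy partition*. A greedy partition is an SAE [1, Thm. 2]. It is also core-stable: any set $S$ was still available when the first group meeting it was chosen, so the members of $S$ in that group do not gain.

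### C. Overlap

**Definition 1.** The *overlap* of a finite family $\mathcal K$ of compact convex sets is
$$\operatorname{ov}(\mathcal K)=\frac{\sum_{K\in\mathcal K}|K|}{\left|\bigcup_{K\in\mathcal K}K\right|},$$
and is $0$ if the denominator vanishes. The overlap of a collection of groups is that of their territories. We let $\Lambda_d(n)$ be the supremum of the overlap over all core-stable partitions of all games in $\mathbb R^d$ with at most $n$ agents and all $r_i=1$.

If a family is split into classes, its overlap is at most the sum of the overlaps of the classes. Also, the Cauchy–Schwarz inequality applied to $\sum_K\mathbf 1_K$ gives
$$\operatorname{ov}(\mathcal K)\le\frac{\sum_{K,K'\in\mathcal K}|K\cap K'|}{\sum_{K\in\mathcal K}|K|}.\tag{1}$$

The following example shows why we need core stability.

**Example II.1.** Inscribe $m$ equilateral triangles with distinct vertices in a circle. Place a unit agent at each vertex, and let each triangle be a group. Let $D$ be diameter, perimeter or area. All groups have the same coverage $D_0$, and there is $D_1>D_0$ such that every proper superset of a group has coverage greater than $D_1$.

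Take $f(R,D)=R/(1+(D/D_1)^p)$. As $p\to\infty$, the utility of a group tends to $3$ and that of a proper superset tends to $0$. A proper subset has utility at most $2$. For large $p$ the partition is therefore an SAE, and its overlap is $\Omega(n)$.

## III. Upper Bounds on Overlap

We first extract from core stability a geometric condition that does not mention the utility. We then bound the overlap under this condition in dimensions one, two and three.

### A. From Stability to Packing

A *body* is a compact convex set of positive volume. We use John's theorem in the following form: every body has an affine image lying between the unit ball $B$ and $dB$.

**Definition 2.** A finite family $\mathcal K$ of bodies is *$A$-packed* if $\sum_{K\in\mathcal K,\,K\subseteq W}|K|\le A|W|$ for every convex set $W$.

This is the Katz–Tao convex Wolff condition of [10]. It passes to subfamilies, and both it and the overlap are affine invariant.

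**Lemma 1.** *Let $G$ be a group of a core-stable partition. Let $S$ be a nonempty set of agents whose current utilities are at most $U_G$. If $D_S\le D_G$, then $R_S\le R_G$.*

*Proof.* Otherwise $U_S\ge f(R_S,D_G)>U_G$, and $S$ blocks. ∎

**Lemma 2.** *In a core-stable partition, consider any collection of groups of positive volume whose densities $R_G/|X_G|$ are within a factor $2$ of each other. Their territories are $2(3d)^d$-packed.*

*Proof.* Let $W$ be a convex set of finite volume containing at least one of the territories. Let $\mathcal H$ consist of the groups of the collection whose territories lie in $W$, and let $G\in\mathcal H$ have the highest utility.

We claim that $W$ is covered by at most $(3d)^d|W|/|X_G|$ translates of $X_G$. The claim is affine invariant, so assume $B\subseteq X_G\subseteq dB$. Let $P$ be a maximal $1$-separated subset of $W$. The sets $X_G+p$ with $p\in P$ cover $W$. The open balls of radius $1/2$ about the points of $P$ are disjoint and lie in $W+\frac12B\subseteq\frac32W$. Hence $\#P\le3^d|W|/|B|\le(3d)^d|W|/|X_G|$.

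By Assumption 2 and Lemma 1, each translate of $X_G$ holds at most $R_G$ of the resources of the groups in $\mathcal H$. Therefore
$$\sum_{H\in\mathcal H}|X_H|\le\frac{2|X_G|}{R_G}\sum_{H\in\mathcal H}R_H\le2(3d)^d|W|.\qquad∎$$

We will also use a standard estimate. Let $\operatorname{wd}_e(Z)$ be the width of $Z$ in direction $e$.

**Lemma 3.** *For bodies $K,Z\subseteq\mathbb R^d$ and every direction $e$,*
$$|K\cap Z|\le d\,\frac{\operatorname{wd}_e(Z)}{\operatorname{wd}_e(K)}\,|K|.$$

*Proof.* Let $\sigma$ be the largest $(d-1)$-volume of a section of $K$ orthogonal to $e$. Then $|K\cap Z|\le\sigma\operatorname{wd}_e(Z)$. The body $K$ contains cones on the two sides of this section with total height $\operatorname{wd}_e(K)$, so $|K|\ge\sigma\operatorname{wd}_e(K)/d$. ∎

### B. The Line and the Plane

**Proposition 1.** *An $A$-packed family of $m$ bodies has overlap at most $A$ if $d=1$, and $O(\log 2m)$ if $d=2$.*

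*Proof.* For $d=1$, apply Definition 2 to each connected component of the union.

For $d=2$, fix a member $K$. Let $\ell$ be its diameter, let $e$ be orthogonal to a diameter, and put $w=\operatorname{wd}_e(K)$. Then $K$ lies in an $\ell\times w$ rectangle and $|K|\ge\ell w/2$.

Consider the members $K'$ that meet $K$ and have diameter at most $\ell$. The *type* of $K'$ is the least integer $j\ge0$ with $\operatorname{wd}_e(K')\le2^jw$. A member of type $j$ satisfies $|K\cap K'|\le4\cdot2^{-j}|K'|$, trivially for $j=0$ and by Lemma 3 otherwise.

All members of type $j$ lie in one $3\ell\times3\cdot2^jw$ rectangle, whose area is at most $18\cdot2^j|K|$. So each type contributes at most $72A|K|$ to $\sum_{K'}|K\cap K'|$. The types with $2^j>m$ together contribute at most $\frac4m\sum_{K'}|K'|$.

Now sum over $K$, charging each pair to a member of larger diameter. By (1), the overlap is at most $2(72A\log(2m)+4)$. ∎

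### C. Three Dimensions

A *$\delta$-tube* is the $\delta$-neighborhood of a unit segment. We use the following result.

**Tube Theorem** (Wang and Zahl [10]; this form is [11, Thm. 1.1]). *For every $\beta>0$ there is $\eta>0$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a $\delta^{-\eta}$-packed set of $\delta$-tubes in the unit ball of $\mathbb R^3$. Let $Y(T)\subseteq T$ be measurable sets with $\sum_T|Y(T)|\ge\delta^\eta\sum_T|T|$. Then $|\bigcup_TY(T)|\ge\delta^\beta\sum_T|T|$.*

Territories need not be tubes, and their eccentricities are not bounded in terms of $n$. We deal with these two issues in turn.

**Lemma 4.** *Let $\beta>0$ and $0<\tau\le1$. An $A$-packed family of bodies in the unit ball of $\mathbb R^3$, each of volume at least $\tau$, has overlap $O(\tau^{-\beta})$.*

*Proof.* *Normalization.* The diameters lie in $[\tau^{1/3},2]$. Split the family into $O(\log(2/\tau))$ classes with diameters in ranges $(\ell,2\ell]$. Split each class into parts by assigning each body to a cube that it meets in a grid of side $\ell$. A part lies within distance $3\ell$ of the center of its cube, so each point is covered by $O(1)$ parts of a class. It thus suffices to bound the overlap of one part by $O(\tau^{-\beta/2})$.

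After rescaling, the bodies of a part lie in the ball of radius $1/4$ about the origin, have diameter at least $1/12$, and have volume $\Omega(\tau)$. Put $\delta=c\tau$, where $c=c(A,\beta)>0$ is small. Then $|K|\ge\delta^2$ for each body $K$. By John's theorem, $K$ also contains a ball of radius $2\delta$, with center $z_K$, say. The $\delta$-neighborhood of $K^*=(K+z_K)/2$ lies in $K$.

*Random tubes.* For each $K$, draw $\lceil|K|/\delta^2\rceil$ independent pairs $(x,x')$, uniform in $K^*\times K^*$ conditioned on $\|x-x'\|\ge1/300$. Since $K^*$ has diameter at least $1/24$, Lemma 3 shows that the conditioning event has probability at least $1/2$.

For each pair, let $T$ be the $\delta$-tube whose axis contains $[x,x']$ and has the same midpoint. Let $Y(T)$ be the $\delta$-neighborhood of $[x,x']$. The tubes lie in the unit ball and are almost surely distinct. Moreover, $Y(T)\subseteq T\cap K$ and $|Y(T)|=\Omega(|T|)$.

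*The tubes are packed.* Fix a rectangular box $Z$ with sides $a_1\le a_2\le a_3$, where $a_1\ge\delta$ and $a_3\ge1/2$. Put $\theta_K=|K\cap Z|/|K|$. A tube drawn from $K$ lies in $Z$ with probability at most $2(8\theta_K)^2$.

If $2^{-j-1}<\theta_K\le2^{-j}$, then by Lemma 3 the widths of $K$ along the first two sides of $Z$ are at most $6\cdot2^ja_1$ and $6\cdot2^ja_2$. All such $K$ meet $Z$ and lie in the unit ball, so they lie in one convex set of volume $O(4^ja_1a_2)$. They therefore contribute $O(a_1a_2)$ to $\sum_K|K|\theta_K^2$. The bodies with $\theta_K\le\delta$ contribute $O(\delta^2)$ in total. Hence the expected number of tubes in $Z$ is at most
$$\mu_Z=C\log(1/\delta)\,|Z|/\delta^2$$
for any sufficiently large constant $C$. By the Chernoff bound, the number exceeds $6\mu_Z$ with probability at most $2^{-6\mu_Z}\le\delta^{3C}$.

There is a list of $\delta^{-O(1)}$ such boxes with the following property: each convex subset $W$ of the unit ball that contains a tube lies in a listed box of volume $O(|W|)$. Indeed, John's theorem gives an enclosing box of volume $O(|W|)$ with sides in $[2\delta,6]$. Round its center, orientation and sides to precision $\delta/100$, and double it.

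By a union bound over the list, some outcome of the drawing is $O(\log(1/\delta))$-packed. For small $c$, the Tube Theorem with exponent $\beta/2$ now gives
$$\Big|\bigcup K\Big|\ge\Big|\bigcup Y(T)\Big|\ge\delta^{\beta/2}\sum|T|=\Omega\Big(\tau^{\beta/2}\sum|K|\Big).\qquad∎$$

To remove the dependence on $\tau$, we use the region-growing technique of Awerbuch [13].

**Proposition 2.** *For every $\varepsilon>0$, an $A$-packed family of $m$ bodies in $\mathbb R^3$ has overlap $O(m^\varepsilon)$.*

*Proof.* Let $v$ be the largest volume and let $k=\lceil2/\varepsilon\rceil$. Call $K$ and $K'$ *adjacent* if $|K\cap K'|\ge v/m^2$. By Lemma 3, the widths of adjacent bodies in any direction differ by a factor of at most $3m^2$.

Repeat the following step until no body remains. Choose a remaining body $K_0$ of largest volume. Let $\mathcal B_j$ be the set of bodies within distance $j$ of $K_0$ in the adjacency graph of the remaining bodies, and let $V_j$ be the sum of their volumes. Since $V_k\le mV_0$, some $j<k$ has $V_{j+1}\le m^{1/k}V_j$. Declare $\mathcal B_j$ a *cluster* and delete $\mathcal B_{j+1}$.

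The clusters carry at least an $m^{-\varepsilon/2}$ fraction of $\sum|K|$, and bodies in different clusters are not adjacent.

Consider a cluster with at least two members. Each member has volume at least $v/m^2\ge|K_0|/m^2$. Apply an affine map after which $B\subseteq K_0\subseteq3B$. The width comparison shows that the cluster lies in a ball of radius $O(m^{2k})$. After scaling this ball to the unit ball, all volumes are $\Omega(m^{-6k-2})$. Lemma 4 with $\beta=\varepsilon/(12k+4)$ shows that the cluster has overlap $O(m^{\varepsilon/2})$. The same is trivially true of a cluster with one member.

Let $E_1,E_2,\dots$ be the unions of the clusters. We have shown that $\sum|K|=O(m^\varepsilon)\sum_s|E_s|$. There are at most $m^2$ nonadjacent pairs of bodies, so
$$\sum_s|E_s|\le\Big|\bigcup K\Big|+\sum_{s<s'}|E_s\cap E_{s'}|\le\Big|\bigcup K\Big|+v\le2\Big|\bigcup K\Big|.\qquad∎$$

### D. Consequences for the Game

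**Theorem 1.** *Under Assumptions 1 and 2, take any $m$ groups of a core-stable partition. Let $\rho$ be the ratio of the largest to the smallest of their resources $R_G$. Their overlap is*

- *$O(\log(2m\rho))$ if $d=1$;*
- *$O(\log(2m)\log(2m\rho))$ if $d=2$;*
- *$O(m^\varepsilon\log(2\rho))$ for every $\varepsilon>0$ if $d=3$.*

*Proof.* Let $v$ be the largest volume of a territory; we may assume $v>0$. Territories of volume less than $v/m$ contribute at most $1$ to the overlap, so we discard them. The remaining densities differ by a factor of at most $m\rho$. They fall into at most $\log(2m\rho)$ classes to which Lemma 2 applies. Use Proposition 1 or 2 on each class. For $d=3$, the factor $\log(2m)$ is absorbed by adjusting $\varepsilon$. ∎

The case $d=2$, solved for $\rho$, is the inference stated in the introduction. Since the theorem applies to every subcollection, it also gives a guarantee to each single group. This step is an instance of the equivalence between Carleson and sparse families [14].

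**Corollary 1.** *Let $d\le3$, and let $\lambda$ be the bound of Theorem 1 for an entire core-stable partition. There are pairwise disjoint measurable sets $Y_G\subseteq X_G$, one for each group, with $|Y_G|\ge|X_G|/\lambda$.*

*Proof.* Divide space into finitely many cells according to which territories contain a point. Let each cell supply its volume, and let each group $G$ demand $|X_G|/\lambda$ from the cells inside $X_G$. By Theorem 1, no collection of groups demands more than the volume of the union of its territories. The max-flow min-cut theorem shows that all demands can be met. Divide each cell accordingly. ∎

For the diameter, a stronger use of Lemma 1 works in all dimensions.

**Proposition 3.** *If $D$ is the diameter, then in every fixed dimension the overlap in Theorem 1 is $O(\log(2m)\log(2\rho))$.*

*Proof.* Discard small territories as before. Split the other groups into $O(\log(2m)\log(2\rho))$ classes in which both resources and volumes vary by a factor of at most $2$.

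Fix a group $G$ and an integer $j\ge0$. Consider the groups $H$ of the same class with $X_H\cap X_G\ne\emptyset$ and $2^jD_G\le D_H<2^{j+1}D_G$. Their territories are covered by $O(1)$ balls of diameter $2^jD_G$. Apply Lemma 1 to the one with the highest utility: each ball holds at most $2R_G$ of their resources. Hence there are $O(1)$ such groups. Each satisfies $|X_G\cap X_H|\le2d\,2^{-j}|X_G|$ by Lemma 3. Summing over $j$ and using (1), each class has overlap $O(1)$. ∎

## IV. Equilibria with Large Overlap

In this section all agents have unit resources. Given groups $G_1,\dots,G_m$, we write $R_i$, $X_i$ and $D_i$ for the size, territory and coverage of $G_i$. We put $\mathcal N_i=G_i\cup\dots\cup G_m$.

### A. Making a Partition Stable

**Lemma 5.** *Let $G_1,\dots,G_m$ be a partition with $R_1\ge\dots\ge R_m$.*

*(a) Let $D$ be given, with $D_1<\dots<D_m$. Suppose that for every $i$, each $S\subseteq\mathcal N_i$ with $R_S\ge R_i$ and $D_S\le D_i$ satisfies both inequalities with equality. Then the partition is greedy for some $f$.*

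*(b) Suppose that for all $l\le i$, each translate of $X_l$ contains at most $R_i$ agents of $\mathcal N_i$, and fewer than $R_i$ if $l<i$. Then the partition is greedy for some $D$ and $f$.*

*Proof.* (a) Let $\alpha(R)$ be the least $l$ with $R\ge R_l$, and let $\kappa(D)$ be the least $l$ with $D\le D_l$. In both cases use $m+1$ if there is no such $l$. The function
$$f(R,D)=m+2-\max\{\alpha(R),\kappa(D)\}+\tfrac1{2\pi}\arctan(R-D)$$
satisfies Assumption 1, and its last term lies in $(-\frac14,\frac14)$.

For $G_i$ the maximum equals $i$. Let $S\subseteq\mathcal N_i$. If the maximum for $S$ exceeds $i$, then $U_S<U_{G_i}$. Otherwise $R_S\ge R_i$ and $D_S\le D_i$, so $S$ has the same size and utility as $G_i$. Thus the greedy algorithm may choose $G_i$ at step $i$.

(b) Let $D(X)$ be the least $l$ such that $X$ lies in a translate of $X_l$, and $m+1$ if there is none. This satisfies Assumption 2. The hypothesis gives $D_i=i$ and the condition in (a). ∎

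**Proposition 4.** *Let $D$ be diameter, volume, or (for $d\ge2$) surface area. For all large $n$, there are an $f$ and a greedy partition of at most $n$ agents in $\mathbb R^d$ with overlap $\Omega(\log n)$.*

*Proof.* Take a regular simplex centered at the origin and scale it by factors $1\le s_1<\dots<s_m\le2$. Let $G_i$ have $n_i=(d+2)^{m-i}$ agents at each vertex of the $i$th copy. All agents lie on $d+1$ rays.

A set $S\subseteq\mathcal N_i$ that misses a ray has fewer than $d\,n_i\frac{d+2}{d+1}<(d+1)n_i=R_i$ agents. If $S$ meets every ray and $S\not\subseteq G_i$, then $X_S\supsetneq X_i$, and $S$ contains two agents farther apart than any two in $G_i$. Hence $D_S>D_i$. So Lemma 5(a) applies. The overlap is at least $m/2^d$, and there are $2^{O(m)}$ agents. ∎

### B. The Plane and the Kakeya Problem

The next lemma turns any family of tubes with separated starting points into an equilibrium, with many groups in each tube. Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and call $t$ the *height*.

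**Lemma 6.** *Let $d\ge2$ and $\delta>0$. Let $p_1,\dots,p_N\in\mathbb R^{d-1}$ have pairwise $\ell_\infty$-distance at least $8\delta$, and let $g_1,\dots,g_N\in\mathbb R^{d-1}$ be arbitrary. Put*
$$T_\nu=\{(t,y):0\le t\le1,\ \|y-p_\nu-tg_\nu\|_\infty\le2\delta\}.$$
*For every integer $L\ge1$, some game with $O(N^2L3^L)$ agents has a greedy partition with overlap at least*
$$\frac{NL\,\delta^{d-1}}{2d\,\left|\bigcup_\nu T_\nu\right|}.$$

*Proof.* Number the $m=NL$ pairs $(\lambda,\nu)$ with $1\le\lambda\le L$ and $1\le\nu\le N$ in nondecreasing order of $\lambda$. Choose $\delta\le\delta_1<\dots<\delta_m<2\delta$ and $\frac12\le h_1<\dots<h_m\le1$. If the $i$th pair is $(\lambda,\nu)$, then $G_i$ consists of:

1. $n_\lambda=2^dm\,3^{L-\lambda}$ agents at each of the two *anchors* $(0,p_\nu\pm\delta_ie_1)$;
2. one *marker* agent at each vertex of the horizontal axis-parallel $(d-1)$-cube of side $\delta$ centered at $(h_i,p_\nu+h_ig_\nu)$.

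Then $X_i\subseteq T_\nu$ and $|X_i|\ge\delta^{d-1}/(2d)$. The sizes $R_i=2n_\lambda+2^{d-1}$ are nonincreasing and sum to $O(N^2L3^L)$. It remains to check Lemma 5(b).

Let $l\le i$, let $(\lambda,\nu)$ be the $i$th pair, and let $Y$ be a translate of $X_l$. Horizontal sections of $X_l$ have $\ell_\infty$-diameter at most $2\delta_l<4\delta$, and only the bottom section attains $2\delta_l$. Hence the anchors in $Y$ all belong to one point $p_{\nu'}$.

Suppose $Y$ contains anchors of $\mathcal N_i$ on both sides of $p_{\nu'}$. Their distance is at least $2\delta_i\ge2\delta_l$. So $i=l$, they are the anchors of $G_l$, and $Y=X_l$. Later anchors are outside the bottom edge of $X_l$ and later markers are higher than $X_l$. Thus $Y$ contains exactly $R_l$ agents of $\mathcal N_l$.

Otherwise, the anchors of $\mathcal N_i$ in $Y$ hold at most $\sum_{\lambda'\ge\lambda}n_{\lambda'}<\frac32n_\lambda$ agents. The whole game has $2^{d-1}m\le\frac12n_\lambda$ markers. So $Y$ contains fewer than $R_i$ agents of $\mathcal N_i$. ∎

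**Proposition 5.** $\Lambda_2(n)=\Omega(\log^2n)$.

*Proof.* Fix $k\ge1$ and put $\delta=2^{-k-3}$. For $\omega\in\{0,1\}^k$, define $p_\omega$ and $g_\omega$ by
$$p_\omega+tg_\omega=\sum_{i=1}^k\omega_i2^{-i}\Big(1-\frac{tk^2}{i^2}\Big).$$
The points $p_\omega$ are $8\delta$-separated. Let $0\le j<k$ and $j^2\le tk^2\le(j+1)^2$. For $i>j$,
$$0\le1-\frac{tk^2}{i^2}\le\frac{i^2-j^2}{i^2}\le\frac{2(i-j)}{j+1}.$$
So the terms with $i>j$ sum to a number in $[0,\,4\cdot2^{-j}/(j+1)]$. There are $2^j$ choices of $\omega_1,\dots,\omega_j$. Hence the section of $\bigcup T_\omega$ at height $t$ has length at most $4/(j+1)+2^{j-k}$, and
$$\Big|\bigcup T_\omega\Big|\le\sum_{j=0}^{k-1}\frac{2j+1}{k^2}\Big(\frac4{j+1}+2^{j-k}\Big)\le\frac{10}k.$$
Lemma 6 with $N=2^k$ and $L=k$ gives overlap at least $k^2/320$ with $2^{O(k)}$ agents. ∎

A *Kakeya set* is a compact set containing a unit segment in every direction. The following implication is proved without the Tube Theorem. Its conclusion was open until [10].

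**Proposition 6.** *The bound $\Lambda_3(n)=n^{o(1)}$ implies that every Kakeya set in $\mathbb R^3$ has Minkowski dimension $3$.*

*Proof.* Let $E$ be a Kakeya set, fix $\varepsilon>0$, and let $\delta$ be small. For each $p\in8\delta\mathbb Z^2\cap[0,1]^2$, the set $E$ contains a segment of direction $(1,p)$ whose heights span an interval of length at least $1/\sqrt3$. Since $E$ is bounded, $N=\Omega(\delta^{-2})$ of these intervals contain a common interval of length $1/4$, with a constant depending on $E$. After dilating $E$ by $4$ and translating it, we may assume that it contains segments $\{(s,b_\nu+sp_\nu):0\le s\le1\}$ for $N$ distinct grid points $p_\nu$.

Put $r=\delta^\varepsilon/2$ and apply Lemma 6 with $g_\nu=b_\nu/r$ and $L=1$. There are $O(\delta^{-4})$ agents, so the assumed bound gives $|\bigcup T_\nu|\ge\delta^\varepsilon=2r$ for small $\delta$. The part of this union below height $r$ has volume at most $16N\delta^2r\le r$. So the part above height $r$ has volume at least $r$.

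On that part, the injective map $(t,y)\mapsto(r/t,\,ry/t)$ has Jacobian at least $r^3$ in absolute value. It sends $(t,p_\nu+tg_\nu+\xi)$ to $(s,b_\nu+sp_\nu+s\xi)$, where $s=r/t\le1$. The image therefore lies within distance $3\delta$ of $E$. So the $3\delta$-neighborhood of $E$ has volume at least $r^4=\delta^{4\varepsilon}/16$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### C. Four and More Dimensions

We now construct equilibria whose territories crowd into a thin neighborhood of the quadric $w=y^2-tz$, where $(t,y,z,w)$ are the first four coordinates and $t$ is the height. The territories cover this neighborhood many times. We order the groups and place their members so that, when a group forms, a translate of its territory can reach only a few of the remaining agents.

For parameters $a,b,u$, define the affine map
$$\Phi_{a,b,u}(t,s,\xi,\zeta)=\big(t,\ \ at+b+s,\ \ a^2t+2a(b+s)+u+\xi,\ \ b^2+2bs-tu+\zeta\big).$$
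It preserves height and the volume of horizontal sections. Define also the linear forms
$$L_1=y-at,\qquad L_2=z-2ay+a^2t,\qquad L_3=w-2bL_1+ut.$$
The identity $y^2-tz=L_1^2-tL_2$ holds everywhere. At the point $\Phi_{a,b,u}(t,s,\xi,\zeta)$, substitution gives
$$L_1=b+s,\qquad L_2=u+\xi,\qquad L_3=\zeta-b^2,\tag{2}$$
$$w-(y^2-tz)=-s^2+t\xi+\zeta.\tag{3}$$

Given $d\ge4$ and an integer $M\ge2$, the construction is as follows.

1. Put $\gamma=1/(144M^5)$.
2. Take all triples $(a,b,u)$ with $a\in\{\frac1M,\frac2M,\dots,1\}$, $b\in3\gamma\mathbb Z\cap[0,1]$ and $u\in3\gamma^2\mathbb Z\cap[0,1]$. Their number $m$ is $\Theta(M\gamma^{-3})=\Theta(M^{16})$, and $m\ge M^3$.
3. Number the triples in nondecreasing order of $\psi=b+a^2/2$.
4. Choose heights $2\le h_1<\dots<h_m\le3$, and put $q=2^{d+1}m$.
5. If the $i$th triple is $(a,b,u)$, give $G_i$ a *base agent* at $\Phi_{a,b,u}(a,s,0,0)$ for each $s\in\{\gamma/q,2\gamma/q,\dots,\gamma\}$. Any further coordinates are $0$.
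6. Give $G_i$ a *marker* at each point $\Phi_{a,b,u}(h_i,s,\xi,\zeta)$ with $s\in\{0,\gamma\}$ and $\xi,\zeta\in\{0,\gamma^2\}$, for every choice of the further coordinates in $\{0,1\}^{d-4}$.

Each group has $R=q+2^{d-1}$ agents, and there are $q/4$ markers in total.

**Lemma 7.** *Every translate $Y$ of $X_i$ contains at most $R$ agents of $\mathcal N_i$ and at most $q$ agents of $\mathcal N_i\setminus G_i$.*

*Proof.* Let $(a,b,u)$ be the $i$th triple, and let $L_1,L_2,L_3$ be its forms. By (2), they vary on $Y$ by at most $\gamma$, $\gamma^2$ and $\gamma^2$, respectively.

*Case 1: every base agent of $\mathcal N_i$ in $Y$ has height $a$.* If there is no such agent, then the agents of $\mathcal N_i$ in $Y$ are markers, and there are at most $q/4$ of them. Suppose there is one.

A base agent with triple $(a,b',u')$ has $L_1=b'+s$ and $L_2=u'$. The spacings in Step 2 show that these agents in $Y$ all belong to one group, so there are at most $q$ of them.

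The lowest height in $X_i$ is $a$, and $Y$ contains a point of height $a$. So the translation does not raise $X_i$, and $Y$ contains no marker of a later group. Both bounds follow.

*Case 2: $Y$ contains a base agent of $\mathcal N_i$ with triple $(a',b',u')$, where $a'\ne a$.* This agent has $t=a'$ and $y=a'^2+b'+s$. With $\psi'=b'+a'^2/2\ge\psi$, it satisfies
$$L_1-b=(\psi'-\psi)+s+\tfrac12(a'-a)^2\ge\frac1{2M^2}.$$
Since $\gamma\le1/(4M^2)$, we get
$$L_1-b\ge\frac1{4M^2}\quad\text{everywhere on }Y.\tag{4}$$

Fix one of the $M$ base heights $t$. We count all base agents in $Y$ at this height. Consider one, with triple $(t,b'',u'')$ and parameter $s$. By (3), it has $w=L_1^2-tL_2-s^2$, and hence
$$(L_1-b)^2=L_3+tL_2+s^2+b^2-ut.$$
Among the agents being counted, the right side varies by at most $3\gamma^2$. By (4), $L_1$ then varies by at most $6M^2\gamma^2$, and so does $y=L_1+at$.

The number $y-t^2=b''+s$ is a multiple of $\gamma/q$ and determines $(b'',s)$. So there are at most $6M^2\gamma q+1$ possibilities for $(b'',s)$. Next,
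$$u''=z-2ty+t^3=L_2+2(a-t)y+t^3-a^2t$$
varies by at most $\gamma^2+12M^2\gamma^2\le13M^2\gamma^2$. Since $u''\in3\gamma^2\mathbb Z$, it takes at most $6M^2$ values.

Summing over the $M$ heights, the number of base agents in $Y$ is at most
$$6M^3(6M^2\gamma q+1)=\frac q4+6M^3.$$
Since $6M^3\le6m<q/2$, adding all $q/4$ markers leaves the total below $q$. ∎

**Theorem 2.** *For every $d\ge4$ and all large $n$, some game in $\mathbb R^d$ satisfying Assumptions 1 and 2, with at most $n$ unit agents, has a greedy partition with overlap $\Omega(n^{1/32})$.*

*Proof.* All groups in the construction have size $R>q$. By Lemmas 7 and 5(b), the partition is greedy for some $D$ and $f$.

Each territory contains a pyramid of height at least $1$ over its top face, whose $(d-1)$-volume is $\gamma^5$. Hence
$$\sum_i|X_i|\ge m\gamma^5/d=\Omega(M\gamma^2).$$
Each territory lies in $\Phi_{a,b,u}([0,3]\times[0,\gamma]\times[0,\gamma^2]^2)\times[0,1]^{d-4}$. By (3), all territories lie in the part of a fixed bounded set where $|w-y^2+tz|\le4\gamma^2$. So their union has volume $O(\gamma^2)$, and the overlap is $\Omega(M)$. The number of agents is $mR=O(M^{32})$. ∎

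We can now assemble the main result.

**Theorem 3.** *For core-stable partitions of agents with equal resources, over all utilities satisfying Assumptions 1 and 2,*
$$\Lambda_1(n)=\Theta(\log n),\qquad\Lambda_2(n)=\Theta(\log^2n),\qquad\Lambda_3(n)=n^{o(1)},$$
*and $\Lambda_d(n)=\Omega(n^{1/32})$ for every $d\ge4$. The same holds if only greedy partitions are allowed.*

*Proof.* With unit resources we have $m,\rho\le n$, so Theorem 1 gives the upper bounds. Propositions 4 and 5 and Theorem 2 give the lower bounds. The partitions constructed there are greedy, and hence core-stable. ∎

## V. Conclusion and Future Work

We have shown that core stability keeps the overlap of territories subpolynomial, for all monotone translation-invariant utilities and agents of equal resources, exactly when $d\le3$. On the line and in the plane we found the worst case up to constant factors. In dimensions up to three, overlap that is a fixed power of the number of groups requires a resource ratio exponential in a power of that number.

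Several questions remain. Our four-dimensional example uses a coverage function that depends on orientation. We do not know whether volume or surface area can produce polynomial overlap when $d\ge4$; Proposition 3 shows that diameter cannot. In the plane, the worst case for each of the three standard coverage functions lies between $\Omega(\log n)$ and $O(\log^2n)$, and its exact order is open. We have not tried to optimize the exponent $1/32$, and we do not know whether $\Lambda_3(n)$ is polylogarithmic.

## References

[1] C. Wang, M. Moharrami, K. Jin, D. Kempe, P. J. Brantingham, and M. Liu. Structural stability of a family of group formation games. In *Proc. 60th IEEE Conference on Decision and Control*, pages 3080–3085, 2021. arXiv:2109.12729.

[2] J. H. Drèze and J. Greenberg. Hedonic coalitions: Optimality and stability. *Econometrica*, 48, 1980.

[3] A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38, 2002.

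[4] J. Farrell and S. Scotchmer. Partnerships. *Quarterly Journal of Economics*, 103, 1988.

[5] S. Banerjee, H. Konishi, and T. Sönmez. Core in a simple coalition formation game. *Social Choice and Welfare*, 18, 2001.

[6] B. Caskurlu and F. E. Kizilkaya. On hedonic games with common ranking property. arXiv:2205.11939, 2022.

[7] C. Wang, J. Han, and D. Jue-Rajasingh. Group formation through game theory and agent-based modeling: Spatial cohesion, heterogeneity, and resource pooling. 2025. hdl.handle.net/2142/130276.

[8] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, 99, 1977.

[9] U. Keich. On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bulletin of the London Mathematical Society*, 31, 1999.

[10] H. Wang and J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.

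[11] L. Guth, H. Wang, and J. Zahl. A streamlined proof of the Kakeya set conjecture in $\mathbb R^3$. arXiv:2601.14411, 2026.

[12] L. Guth and J. Zahl. Polynomial Wolff axioms and Kakeya-type estimates in $\mathbb R^4$. *Proceedings of the London Mathematical Society*, 117, 2018.

[13] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32, 1985.

[14] T. S. Hänninen. Equivalence of sparse and Carleson coefficients for general sets. *Arkiv för Matematik*, 56, 2018.
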